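# The temperature of a parameter server: what Asynchronous Metropolis-Hastings samples in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server can run Markov Chain Monte Carlo (MCMC) asynchronously by applying a Metropolis-Hastings test to proposals made from out-of-date states. This scheme was introduced as a convergent sampler. We show that it is biased, and identify the distribution it samples. For a smooth, strongly log-concave target $\pi$ in dimension $n$, with Gaussian proposals and $m$ workers of equal speed, this distribution is asymptotically proportional to $\pi^\beta$, where $\beta$ is explicit and does not depend on $\pi$. For random walk proposals, $\beta$ is of order $\sqrt{\log m/n}$. It first reaches $1$ at about $(e/2)^{n/2}$ workers, and then overshoots. With polynomially many workers, no schedule with polynomially bounded delays removes the bias, however long the run. A bias persists even when the workers use an exactly $\pi$-reversible kernel.

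## 1 Introduction

Bayesian computation relies heavily on MCMC, whose sequential structure makes it hard to distribute. One response is to let workers proceed without waiting for each other. On a *parameter server* [8], a central node holds the state, and workers send it updates computed from whichever value they last read.

Most theory for such samplers concerns single-site updates. Johnson et al. [9] found Gaussian targets on which Asynchronous Gibbs sampling diverges. De Sa et al. [3] and Daskalakis et al. [2] bounded its bias under Dobrushin's condition. Feng et al. [6] simulated a sequential chain exactly on an asynchronous network. Terenin et al. [15] proposed correcting stale messages by a Metropolis-Hastings test. Terenin and Xing [16] carried this test over to general proposals on a parameter server, and stated that the resulting algorithm converges.

In this article, we ask which distribution that server samples. We prove that it samples a tempered version of the target, and compute the temperature. We know of no earlier determination of its bias.

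Several earlier ideas are related. Our limit is in the spirit of Roberts et al. [12]. Zanella [17] observed that weighting local proposals can produce a power of the target. Glatt-Holtz et al. [7] studied a synchronous sampler that selects proposals by importance weight, and showed that it becomes exact as their number grows with the target fixed. The expected maximum of $m$ Gaussians, which enters our formula, plays a similar role for evolution strategies with noisy fitness [1].

All of our results are asymptotic in the dimension, and we report no experiments.

## 2 Asynchronous Metropolis-Hastings on a parameter server

We first recall Algorithm 6 of [16], for a target $\pi$ and a transition density $f$.

**Algorithm 1.** *Each of $m$ workers repeats the following.*

1. *Read the server's state $x$.*
2. *Draw $x^*\sim f(\cdot\mid x)$ and send it to the server.*
3. *The server replaces its current state $x_s$ by $x^*$ with probability*
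$$\min\Big\{1,\frac{\pi(x^*)f(x_s\mid x)}{\pi(x_s)f(x^*\mid x)}\Big\}.$$

Let $X_t$ be the server's state after $t$ messages and $\mu_t$ its distribution, with $X_t=X_0$ for $t\le0$. Message $t$ is computed from $X_{\tau(t)}$, where $\tau(t)<t$. We take the *schedule* $\tau$ to be deterministic, and call $t-\tau(t)$ the *delay*.

Step 3 preserves $\pi$ when $x$ is held fixed. The argument in [15], on which [16] relies, integrates this fact against a product of marginal distributions. However, $x$ is an earlier value of $x_s$, so the two are dependent.

For example, take one worker and two states, with $\pi=(2/3,1/3)$, $f(1\mid0)=2/5$ and $f(0\mid1)=4/5$. The server leaves the two states with probabilities $3/10$ and $2/5$, so its limit is $(4/7,3/7)$.

To see what happens with many workers and many parameters, we use the following setting.

**Definition 2.** *Let $\pi\propto e^{-U}$ on $\mathbb R^n$, where $U$ is $C^2$, $\lambda\,\mathrm{Id}\preceq\nabla^2U\preceq\mathrm{Id}$, and $\min U=U(0)=0$. For $\gamma\in[0,2]$, let the proposal be*
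$$x^*=\bar x+hz,\qquad \bar x=x-\tfrac{\gamma h^2}{2}\nabla U(x),\qquad z\sim N(0,\mathrm{Id}).$$
*For independent copies $z_1,\dots,z_m$ of $z$, define*
$$s=\frac1n\,\mathbb E\max_{i\le m}|z_i|^2,\qquad \beta=2-\frac{2-\gamma}{s},\qquad r=\sqrt{n/\beta},\qquad \pi_\beta\propto\pi^\beta .$$
*Let $d(\mu,\nu)=\inf\mathbb E\min\{1,|X-Y|/r\}$, the infimum being over couplings of $X\sim\mu$ and $Y\sim\nu$. We let $n\to\infty$ with $\lambda>0$ and $K\ge1$ fixed. All else may depend on $n$, subject to*
$$2\le m\le e^{n/4},\qquad n^{-K}\le h\le n^{-1/K}\sqrt\beta .$$

Here $\gamma=0$ gives the random walk proposal and $\gamma=1$ the Langevin proposal. A draw from $\pi_\beta$ has norm of order $r$, so $d$ measures error relative to the spread of $\pi_\beta$.

**Result 3.** *Let $a_m$ be the expected maximum of $m$ independent standard normal variables, and let $I(\sigma)=\sigma-1-\log\sigma$. Then $I(s)=2\log m/n+o(1)$. If $\log m=o(n)$, then $s-1\sim a_m\sqrt{2/n}$.*

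*Proof.* Apply to $\chi^2_n$ the central limit theorem for bounded $m$, and otherwise the moderate deviation principle and Cramér's theorem [4, Theorems 3.7.1 and 2.2.3]. Chernoff's bound gives uniform integrability. ∎

Thus $s<2.4$ for large $n$, and $\beta\ge c\sqrt{\log m/n}$ for a constant $c>0$. In particular, Definition 2 allows $h=n^{-a}$ for every $a>1/4$. This includes the usual random walk scaling $n^{-1/2}$.

### 2.1 Workers of equal speed

Workers of equal speed report in turn, so that $\tau(t)=t-m$. We call this the *cyclic* schedule.

**Theorem 4.** *Suppose the schedule is cyclic and $|X_0|\le Kr$. If $t\beta h^2/m\to\infty$ and $t\le mn^K$, then $d(\mu_t,\pi_\beta)\to0$.*

*Proof.* Appendices A and B. The server repeatedly holds a race among $m$ proposals from a common state. The factor $1/f(x^*\mid x)$ makes this mostly a contest of length. The winner has variance about $sh^2$ per coordinate, and selection adds a drift of about $-(s-1)h^2\nabla U$. The ratio of total drift to variance determines $\beta$. ∎

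For random walk proposals and $\log m=o(n)$, Result 3 gives
$$\beta\sim a_m\sqrt{8/n}.$$
Take a Gaussian posterior with $n=10^4$. With eight workers, the formula gives credible intervals five times too wide. With a thousand workers, they are still more than three times too wide.

Moreover, $\beta\to1$ exactly when $s\to2$, that is, when
$$m=(e/2)^{n/2+o(n)}.$$
Beyond this point the samples are too concentrated: at $m=\lfloor e^{n/4}\rfloor$ we have $\beta\approx1.15$.

### 2.2 Arbitrary schedules and long runs

One might hope that a different schedule, or a longer run, would help. The next theorem rules out both.

**Theorem 5.** *Let $\gamma=0$ and $m\le n^K$. Take any schedule with delays at most $b\le n^K$. For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that*
$$\mathbb P\big(|X_t|^2\le(1-\varepsilon)n/\beta\big)\to0\qquad\text{and}\qquad\|\mu_t-\pi\|_{\rm TV}\to1,$$
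*uniformly over all $X_0$ and all $t\ge C_\varepsilon b/(\beta h^2)$.*

*Proof.* Appendix C. A race has at most $m$ entrants under any schedule, which limits the drift toward the mode. ∎

By Theorem 4, the cyclic schedule attains the bound $n/\beta$ for the standard Gaussian target. For a fixed number of workers, we can also remove the time horizon from Theorem 4.

**Theorem 6.** *Let $\gamma=0$ and let $m$ be fixed. Suppose the schedule is cyclic and $|X_0|\le Kr$. If $T\beta h^2\to\infty$, then*
$$d\Big(\frac1T\sum_{t=1}^T\mu_t,\ \pi_\beta\Big)\to0 .$$

*Proof.* Appendix D. We use $U$ as a Lyapunov function to show that the server spends most of its time where Theorem 4 applies. ∎

Since $T$ has no upper bound, we may send it to infinity before $n$.

### 2.3 Workers with an exact kernel

Finally, suppose that $f$ itself preserves $\pi$, and that $X_0\sim\pi$. A server that accepted every message would have $\mu_t=\pi$ for all $t$. The Metropolis-Hastings test destroys this property.

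**Theorem 7.** *Let $\pi=N(0,\mathrm{Id})$ and $x^*=\sqrt{1-h^2}\,x+hz$, which is $\pi$-reversible. Suppose $m$ is fixed, the schedule is cyclic, and $X_0\sim\pi$. For fixed $u>0$ and $t=\lfloor u(3m-1)/(2h^2)\rfloor$,*
$$\frac{|X_t|^2-n}{\sqrt{2n}}\Rightarrow N\big(-a_m(1-e^{-u}),\,1\big).$$

*Proof.* Appendix E. The normalized squared radius converges to an Ornstein-Uhlenbeck process with a displaced center. ∎

Under $\pi$ this statistic is asymptotically $N(0,1)$. The server therefore raises the log posterior by up to $a_m$ standard deviations. With eight workers and large $u$, the total variation error exceeds $1/2$.

Our results do not cover $m>e^{n/4}$, or schedules that depend on the sampled values. Finding the temperature for random worker speeds would be a natural next step.

## Appendix A: analysis of one race

We write $c$ for positive constants. Estimates are proved along arbitrary sequences, and so are uniform. Put $\delta=h/\sqrt\beta\le n^{-1/K}$, so that $hr=\delta\sqrt n$ and $h^2n=\beta h^2r^2$.

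Message $t$ carries a Gaussian $z_t$ and an independent $E_t\sim\mathrm{Exp}(1)$, both of which we may draw when it arrives. It is accepted when the logarithm of the ratio in Algorithm 1 is at least $-E_t$.

Given $x$, define
$$H(z)=U(\bar x)-U(\bar x+hz),\qquad g=\nabla H(0),\qquad S(z)=\tfrac12|z|^2+H(z).$$
We call $S$ the *score*. A message computed from $x$ replaces the state $\bar x+hw$ exactly when $S(z)+E\ge S(w)$. We have
$$|g|\le h|x|,\qquad|\nabla H(z)-g|\le h^2|z|,\qquad -\tfrac12h^2|z|^2\le H(z)-g\cdot z\le0. \tag{1}$$
In the rest of this appendix, assume $h|x|=o(\sqrt n)$. Then $H=o(n)$ and $\nabla H=o(\sqrt n)$ on balls of radius $O(\sqrt n)$. Put
$$\eta=|g|\sqrt{\log m}/n+h^2+1/n,\qquad A=1+|g|+h^2\sqrt n .$$
If $|x|=O(r)$, then $\eta=o(\beta)$ and $A=O(n^{1/2-c})$.

Say that $Z=z_J$ is *selected by score* if $J\le m$ is a function of $S(z_1),\dots,S(z_m)$ and independent randomness. Then $Z$ has density $\varphi\,\psi(S)$, where $\varphi$ is the standard Gaussian density and
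$$\psi(u)=\sum_i\mathbb P(J=i\mid S(z_i)=u)\le m.$$

**Lemma 8.** *Let $Z$ be selected by score, and put $s_Z=\mathbb E|Z|^2/n\le s$. Then*
$$\mathbb EZ=(s_Z-1)g+O(\eta|g|+h^2\sqrt n).$$
*For fixed $p$ and any unit vector $v$, the $L^p$ norms of $|Z|$ and $v\cdot Z$ are $O(\sqrt n)$ and $O(A)$ respectively.*

*Proof.* For any $\psi$ with values in $[0,m]$, let $\Psi(u)=\int_0^\infty\psi(u+w)e^{-w}dw$. Then $0\le\Psi\le m$ and $\Psi'=\Psi-\psi$. Evaluate both functions at $S(z)$, with $z$ standard Gaussian. Since $\nabla S=z+\nabla H$, Gaussian integration by parts applied to $F\Psi$ gives
$$\mathbb E[\psi Fz]=\mathbb E[\Psi\nabla F+(\Psi-\psi)F\nabla H] \tag{2}$$
whenever $F$ and $\nabla F$ have polynomial growth. Taking $F$ to be each coordinate and summing gives
$$\mathbb E[\psi|z|^2]=n\,\mathbb E\Psi+\mathbb E[(\Psi-\psi)\,z\cdot\nabla H]. \tag{3}$$

We have $\mathbb P(|z|>3\sqrt n)\le e^{-2n}$ and $m\le e^{n/4}$. That region therefore contributes $O(e^{-cn})$ to every expectation here, which gives the bound on $|Z|$. Off that region, $z\cdot\nabla H=o(n)$. Hence (3) shows that $\mathbb E\psi=O(1)$ implies $\mathbb E\Psi=O(1)$.

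Now take the $\psi$ belonging to $Z$. Splitting at $|v\cdot z|=\sqrt{2\log m}$ gives $\mathbb E[(\psi+\Psi)|v\cdot z|]=O(\sqrt{\log m})$. By (1) and (3), $\mathbb E\Psi=s_Z+O(\eta)$. The formula for $\mathbb EZ$ follows from (2) with $F=1$.

Finally, put $w=(1+(v\cdot z)^2)^{1/2}$ and take $F=(v\cdot z)w^{p-2}$ in (2). For integers $p\ge1$, this gives
$$\mathbb E[\psi w^p]\le\mathbb E[(\psi+\Psi)(p+|\nabla H|)w^{p-1}].$$
Induction on $p$, over all $\psi$ with values in $[0,m]$ and mean $O(1)$, yields $\mathbb E[\psi w^p]=O(A^p)$. ∎

Define the *full race* as follows. Put $C_j=S(z_j)+E_j$ and $M_j=\max_{i\le j}C_i$. Set $Z_1=z_1$. For $j\ge2$, set $Z_j=z_j$ if $C_j\ge S(Z_{j-1})$, and $Z_j=Z_{j-1}$ otherwise. The winner $Z_m=z_J$ is selected by score.

The first assertion below is a slice form of the known exact solution of the independence sampler [10, 13].

**Lemma 9.** *Let $\nu_y$ have density proportional to $e^H1\{S\le y\}$. Given $C_1,\dots,C_j$, we have $Z_j\sim\nu_{M_j}$. Moreover, $s_{Z_m}=s+O(\eta)$.*

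*Proof.* The joint density of $(z_j,C_j)$ at $(z,y)$ is proportional to $e^{-y}e^{H(z)}1\{S(z)\le y\}$. So $z_j\sim\nu_{C_j}$ given $C_j$. If $C_j\ge M_{j-1}$, then $z_j$ is accepted. Otherwise step $j$ resamples $\nu_{M_{j-1}}$ within $\{S\le C_j\}$, which preserves it. This proves the first assertion by induction.

Let $V(y)$ be the normalizing constant of $\nu_y$, and write $M=M_m$. Since $\varphi=\varphi(0)e^{H-S}$, the winner has
$$\varphi(0)\psi(u)=e^u\,\mathbb E\frac{1\{u\le M\}}{V(M)},\qquad\varphi(0)\Psi(u)=e^u\,\mathbb E\frac{(M-u)_+}{V(M)}.$$
Thus $\mathbb E[M-S(Z_m)]=\mathbb E\Psi=O(1)$. As $M\ge\max_iS(z_i)$, we obtain
$$\tfrac12\mathbb E|Z_m|^2\ge\tfrac12ns-2\,\mathbb E\max_i|H(z_i)|-O(1)=\tfrac12ns-O(n\eta).\qquad∎$$

Let $\varphi_s$ be the $N(0,s\,\mathrm{Id})$ density. By Result 3, uniformly in $y$,
$$\log\frac{m\varphi(y)}{\varphi_s(y)}=\tfrac12\big(1-\tfrac1s\big)(sn-|y|^2)+o(n). \tag{4}$$

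Under the cyclic schedule, call $t$ a *regeneration* at $x$ if $X_{t-m+1}=\dots=X_t=x$. The process then restarts from $x$. A *cycle* is the period between consecutive regenerations.

**Lemma 10.** *After a regeneration at $x$, the following holds with probability $1-O(e^{-cn})$. The first message is accepted. The next regeneration occurs after $m+J-1$ messages, at $\bar x+hZ_m$. All intervening states are within $O(h\sqrt n)$ of $x$.*

*Proof.* We may assume that the next $2m$ Gaussians have norm at most $3\sqrt n$. The state $x$ has score $o(n)$, so the first message is accepted with the stated probability. The first $m$ messages then run the full race.

Message $m+j$ is computed from $\bar x+hZ_j$. It remains to show that it is rejected for every $j<J$. For it to replace the winner, we need
$$|z_{m+j}|^2+2E_{m+j}\ge|Z_m-Z_j|^2-o(n).$$
The left side is $\chi^2_{n+2}$ and is independent of the race. By Chernoff's bound, the conditional probability is at most
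$$2^{n/2}\exp\big(-\tfrac14|Z_m-Z_j|^2+o(n)\big). \tag{5}$$

Fix a small $\varepsilon>0$. Cramér's theorem gives $\mathbb P(2C_1>\sigma n)=e^{-nI(\sigma)/2+o(n)}$ for $1\le\sigma\le3$. By (1), for $1/2\le\sigma\le3$ the density of $\nu_{\sigma n/2}$ is at most $e^{o(n)}$ times the uniform density on a centered ball of squared radius $(\sigma+o(1))n$. Hence, outside an event of probability $O(e^{-cn})$,
$$2M_1\ge(1-\varepsilon)n,\qquad|2M_m-sn|\le\varepsilon n,\qquad|Z_m|^2\ge(s-2\varepsilon)n .$$
We average (5) subject to these inequalities, and sum over $j<J$.

First, when $j<J$ the winner is one of $z_{j+1},\dots,z_m$. Given the first $j$ messages, its density on this event is at most $m\varphi$. By (4), this is at most $e^{\varepsilon n+o(n)}\varphi_s$ on the permitted region. Also
$$\int\varphi_s(y)e^{-|y-Z_j|^2/4}\,dy=(1+s/2)^{-n/2}e^{-|Z_j|^2/(4+2s)}.$$

Second, condition on $2M_j=\sigma n$. The function $u^{n-1}e^{-u^2/(4+2s)}$ increases up to the radius of the ball above. By Lemma 9, the last exponential therefore has conditional mean at most $e^{-\sigma n/(4+2s)+o(n)}$.

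Third, the expected number of $j$ with $2M_j\le\sigma n$ is at most $1/\mathbb P(2C_1>\sigma n)$.

Partitioning the range of $\sigma$ into intervals of length $\varepsilon$ bounds the total by
$$\exp\Big(\frac n2\Big[\max_{1\le\sigma\le s}\Big\{\log\frac4{2+s}+I(\sigma)-\frac\sigma{2+s}\Big\}+O(\varepsilon)+o(1)\Big]\Big).$$
The expression in braces decreases in $s$ for $s\ge\sigma$, so we may replace $s$ by $\sigma$. The resulting function is convex, and is below $-0.04$ at both $\sigma=1$ and $\sigma=5/2$. Taking $\varepsilon$ small completes the proof. ∎

## Appendix B: proof of Theorem 4

We use Talagrand's transportation inequality [11, 14]. If $\nu\propto e^{-V}$ with $\nabla^2V\succeq a\,\mathrm{Id}$, then the quadratic Wasserstein distance satisfies
$$\mathcal W_2(\mu,\nu)^2\le\tfrac2a\,\mathrm{KL}(\mu\,\|\,\nu). \tag{6}$$
This implies Gaussian concentration. For $Y\sim\pi_\beta$ we have $\mathbb E[Y\cdot\nabla U(Y)]=r^2$, and so $\mathbb P(|Y|>2r/\sqrt\lambda)\le e^{-cn}$.

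**Lemma 11.** *Let $W_k$ be adapted, let $\zeta$ be a stopping time, and let $0<\theta<1$. Suppose that, uniformly on $\{k<\zeta\}$,*
$$\mathbb E_kW_{k+1}\le(1-\theta)W_k+o(\theta r^2),$$
*where $\mathbb E_k$ is conditional expectation. Suppose also that, for some $c>0$ and every $p$, the conditional $L^p$ norm of $W_{k+1}-\mathbb E_kW_{k+1}$ is $O(n^{-c}\sqrt\theta\,r^2)$ there. Then for fixed $B,\varepsilon>0$, with probability $1-O(n^{-B})$,*
$$W_k\le(1-\theta)^kW_0+\varepsilon r^2\quad\text{for all }k\le\min\{\zeta,n^B\}.$$

*Proof.* Iterate the recursion. The martingale differences, set to zero from $\zeta$ onward, receive geometric weights whose squares sum to at most $1/\theta$. By the inequalities of Burkholder and Minkowski, their weighted sum has $L^p$ norm $O(n^{-c}r^2)$. Apply Markov's inequality with $p$ large, and take a union bound over $k$. ∎

*Proof of Theorem 4.* Define the chain $x_{k+1}=\bar x_k+hZ$, where $Z$ wins a full race from $x_k$ and $x_0=X_0$. While $|x_k|=O(r)$, Lemma 9 and (4) give
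$$\mathrm{KL}\big(Z\,\|\,N(0,s\,\mathrm{Id})\big)=o(n).$$
By (6), we may couple $Z$ with a standard Gaussian $\xi$, independent of the past, so that $\mathbb E_k|Z-\sqrt s\,\xi|^2=o(n)$.

Let $Y_k\sim\pi_\beta$ be the stationary diffusion $dY=-\frac\beta2\nabla U(Y)\,du+dB$ observed at time $ksh^2$, with Brownian increments $h\sqrt s\,\xi$. Then
$$Y_{k+1}=Y_k-\tfrac12s\beta h^2\nabla U(Y_k)+h\sqrt s\,\xi+R_k .$$
By Grönwall's inequality, $R_k$ has conditional $L^p$ norm $O(\beta h^3\sqrt n)$ while $|Y_k|=O(r)$.

Let $\zeta$ be the first $k$ at which $|x_k|$ or $|Y_k|$ exceeds $(K+2+4/\sqrt\lambda)r$. Put $\theta=\lambda\beta h^2/2$ and $\Delta_k=x_k-Y_k$. The definition of $\beta$ says that $\gamma/2+s-1=s\beta/2$. For $k<\zeta$, Lemmas 8 and 9 therefore give
$$\mathbb E_kx_{k+1}=x_k-\tfrac12s\beta h^2\nabla U(x_k)+o(\theta r).$$
Strong convexity then gives $|\mathbb E_k\Delta_{k+1}|\le(1-\theta)|\Delta_k|+o(\theta r)$. By the coupling,
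$$\mathbb E_k|\Delta_{k+1}-\mathbb E_k\Delta_{k+1}|^2=o(h^2n)=o(\theta r^2).$$
So $W_k=|\Delta_k|^2$ satisfies the first hypothesis of Lemma 11. By Lemma 8, its fluctuation has $L^p$ norm
$$O(hrA+\beta h^3r\sqrt n+h^2n).$$
Since $\sqrt\theta\,r^2$ is of order $hr\sqrt n$, the second hypothesis holds too.

With probability tending to one, $|Y_k|\le2r/\sqrt\lambda$ for all $k\le n^K$. On this event, the conclusion of Lemma 11 with $\varepsilon<1$ excludes $\zeta\le n^K$. By Lemma 10, with probability tending to one the $x_k$ are the server's regeneration states throughout this period.

Cycles have length between $m$ and $2m$. Time $t$ therefore lies in a cycle with random index $N$, where $t/(2m)-1\le N\le n^K$. Since $\theta N\to\infty$ and $h\sqrt n=o(r)$, we get $|X_t-Y_N|/r\to0$ in probability.

Finally, the law of $Y_N$ is at most $(n^K+1)\pi_\beta$. By (6), its squared Wasserstein distance from $\pi_\beta$ is $O(\log n/\beta)=o(r^2)$. ∎

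## Appendix C: proof of Theorem 5

Here $\gamma=0$. With $D_t=|X_{t-1}-X_{\tau(t)}|/h$, message $t$ is accepted exactly when
$$U(x^*)-U(X_{t-1})\le\tfrac12|z_t|^2+E_t-\tfrac12D_t^2. \tag{7}$$
Almost surely all proposals are distinct. The *parent* of a proposal is the state from which it was computed. Call a message *fresh* if its parent is the current state, a *sibling* if it shares the current state's parent, and *remote* otherwise.

Fix $0<\omega\le0.01$. Let $\Gamma_t$ be the event that
$$\big||z_u|^2-n\big|\le\omega n,\qquad E_u\le\omega n,\qquad|z_u\cdot(X_i-X_j)|\le\omega\sqrt n\,|X_i-X_j|$$
for all messages $u\in(t-2b,t]$ and all $t-3b\le i,j<u$. Each $z_u$ is independent of the past. So $\Gamma_t$ fails with probability $O(e^{-cn})$, wherever the process is.

**Lemma 12.**

1. *On $\Gamma_t$, if message $t$ is an accepted sibling, it raises $U$ by at most $2\omega n$. If it is an accepted remote message, it lowers $U$ by at least $0.38n$.*
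2. *On $\Gamma_t$, if $\min\{|X_{t-1}|,|X_t|\}\le2r$, then message $t$ is accepted if fresh and rejected if remote.*
3. *Any $2b$ consecutive messages include a fresh message or an accepted remote one.*

*Proof.* A sibling has $D_t=|z_u|$ for some $u\in(t-b,t)$, so (7) gives the first claim.

For $w=(X_i-X_j)/h$ and $u$ as in $\Gamma_t$, we have
$$|w+z_u|^2\ge(1-\omega)|w|^2+(1-2\omega)n. \tag{8}$$
Let message $t$ be remote, with parent $y$. The current state was accepted after time $\tau(t)$, and has a parent $y'\ne y$. Both $y$ and $y'$ were held after time $t-2b$. Applying (8) to the later of the two gives $|y-y'|^2/h^2\ge(1-2\omega)n$. Applying it to the current state then gives $D_t^2\ge1.9n$. By (7), acceptance lowers $U$ by at least $D_t^2/5\ge0.38n$.

Such a move has length at most $2hD_t$. If either endpoint has norm at most $2r$, it changes $U$ by at most $2hD_t(2r+2hD_t)=o(D_t^2)$, a contradiction. A fresh proposal from that ball changes $U$ by $o(n)$ and has $D_t=0$, so it is accepted.

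For the last claim, suppose messages $u+1,\dots,u+2b$ include neither kind. Every accepted one shares the parent of $X_u$, so was read before time $u$ and arrives before time $u+b$. Then message $u+2b$ is fresh, a contradiction. ∎

*Proof of Theorem 5.* Consider an *ideal* server that accepts fresh messages, rejects remote ones, and tests siblings by (7). Each fresh message starts a race from the current state $x_k$, and the next fresh message ends it, at $x_k+hZ$. At most $m$ messages from $x_k$ are outstanding when the race starts, and no worker reads $x_k$ afterward. So, given the past, $Z$ is selected by score.

Since $m\le n^K$, we have $s\to1$ and $s_Z\ge\mathbb E\min_i|z_i|^2/n\to1$. Also $2(s_Z-1)\le s\beta$ and $0\le x\cdot\nabla U(x)\le|x|^2$. Put $\theta=\beta h^2$. For $|x_k|\le2r$, Lemma 8 gives
$$\begin{aligned}\mathbb E_k|x_{k+1}|^2&=|x_k|^2-2h^2(s_Z-1)\,x_k\cdot\nabla U(x_k)+h^2ns_Z+o(\theta r^2)\\&\ge(1-\theta)|x_k|^2+\theta r^2-o(\theta r^2).\end{aligned}$$
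The fluctuation has $L^p$ norm $O(hrA+h^2n)$. Apply Lemma 11 to $W_k=r^2-|x_k|^2$, stopped when $|x_k|>2r$. It gives
$$r^2-|x_k|^2\le(1-\theta)^k(r^2-|x_0|^2)+\varepsilon r^2/3. \tag{9}$$

Let $T_0=\lfloor C_\varepsilon b/\theta\rfloor$, which is polynomial in $n$. Start an ideal server at each fresh message in $(t-T_0,t]$ whose parent has norm at most $2r$, using the real server's randomness. With probability tending to one, all of them satisfy (9), and $\Gamma_u$ holds throughout this window. Work on that event, and suppose $|X_t|\le r$.

Let $u_0\ge t-T_0$ be minimal such that $|X_u|\le2r$ on $[u_0,t]$. By Lemma 12, the real server follows the ideal rule after $u_0$. Let $x_0$ be its state when the first fresh message in $(u_0,t]$ arrives, or $X_t$ if there is none. Then $x_0$ is within $O(h\sqrt n)$ of $X_{u_0}$, and $X_t$ is within $O(h\sqrt n)$ of the last $x_k$.

If $u_0>t-T_0$, then message $u_0$ is not remote, by Lemma 12. It moves the state by $O(h\sqrt n)$, so $|x_0|\ge r$. If $u_0=t-T_0$, then $k\ge T_0/(2b)-2$, so $(1-\theta)^k\le\varepsilon/3$ for a suitable $C_\varepsilon$. In both cases (9) gives $|X_t|^2>(1-\varepsilon)r^2$.

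Finally, $\pi$ concentrates on $\{|x|^2\le4n/\lambda\}$ and $\beta\to0$. This gives the claim about total variation. ∎

## Appendix D: proof of Theorem 6

Under the cyclic schedule, a message is fresh exactly when it follows a regeneration. An *opening* consists of a fresh message and, if that is accepted, the next $m-1$ messages. Distinct openings are disjoint.

**Step 1.** Fix $R$. We claim that for large $n$, uniformly in $x\in\mathbb R^n$, an opening from $x$ lowers $U$ in expectation by at least
$$\big(\tfrac13\lambda^2R^2\,1\{|x|>Rr\}-1\big)h^2n. \tag{10}$$
The decrease is $H(Z_m)1\{C_1\ge0\}$. It suffices to prove the claim along subsequences of two types.

Suppose first that $|g|=o(\sqrt n)$. Since $|g|\ge\lambda h|x|$, Appendix A applies, and $\eta=o(s-1)$. The indicator changes the mean by $O(e^{-cn})$. By (1) and Lemmas 8 and 9,
$$\mathbb EH(Z_m)\ge(1-o(1))(s-1)|g|^2-(\tfrac12+o(1))h^2n .$$
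As $s-1\ge\beta/2$, this gives (10).

Suppose instead that $|g|\ge c\sqrt n$. We have $S(Z_j)\ge S(z_j)$ and $S(Z_j)\ge S(Z_{j-1})-E_j$. Hence $S(Z_m)\ge\max_iS(z_i)-\sum_iE_i$, and so
$$H(Z_m)\ge Q-\sum_iE_i-\tfrac12h^2\max_i|z_i|^2,$$
where
$$Q=\max_i\big(\tfrac12|z_i|^2+g\cdot z_i\big)-\max_i\tfrac12|z_i|^2 .$$
Since $m$ is fixed, $h^2n=o(\sqrt n)$. It is therefore enough to show that $\mathbb E[Q;\,C_1\ge0]/|g|$ is bounded away from zero.

Put $w_i=g\cdot z_i/|g|$. The bound $|Q|/|g|\le\max_i|w_i|$ gives uniform integrability. Pass to a further subsequence on which one of the following holds.

- If $|g|=o(n)$ and $\sqrt{n/2}/|g|\to a<\infty$, then $\mathbb P(C_1\ge0)\to1$. The variables $(|z_i|^2-n)/\sqrt{2n}$ and $w_i$ converge jointly to independent standard normals. The ratio tends to $a_m(\sqrt{1+a^2}-a)>0$.
- If $n/(2|g|)\to a<\infty$, the ratio tends to $\mathbb E[\max_iw_i;\,w_1\ge-a]$. This is at least $\mathbb E[w_1;\,w_1\ge-a]>0$.

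This proves the claim.

**Step 2.** Take $b=m$ and $\omega=0.01/m$ in Lemma 12. An accepted sibling outside the openings shares its parent with an accepted remote message fewer than $m$ steps earlier. Group it with that message. Each group contains at most $m$ siblings, so it lowers $U$ by at least $n/3$ when the corresponding events $\Gamma_t$ hold. By (7), failures of these events contribute $O(e^{-cn})$ per message in expectation.

Among the first $T$ messages, let $N$ count the accepted remote ones. Let $N_R$ count the openings begun from states of norm greater than $Rr$. Sum the changes in $U$, completing the last opening. Since $U\ge0$,
$$\tfrac13\lambda^2R^2h^2n\,\mathbb EN_R+\tfrac13n\,\mathbb EN\le U(X_0)+Th^2n+O(Te^{-cn}).$$
Also $U(X_0)\le K^2r^2/2=o(Th^2n)$. Hence $\mathbb E(N+N_R)/T\le O(R^{-2})+o(1)$.

**Step 3.** Call $u\le T$ *good* if the first regeneration at or after $u$ occurs within $2m$ steps, at a state of norm at most $Rr$. By Lemma 12, at most $2m(N+N_R+1)$ times are not good.

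Choose $L=o(T)$, polynomially bounded, with $L\beta h^2\to\infty$. Apply Theorem 4 from that regeneration, enlarging $K$ if necessary. Given that $u$ is good, the law of $X_{u+L}$ is within $o(1)$ of $\pi_\beta$ in $d$, uniformly in $u$. Since $d(\cdot,\pi_\beta)$ is convex,
$$d\Big(\frac1T\sum_{t\le T}\mu_t,\pi_\beta\Big)\le O(R^{-2})+L/T+o(1).$$
Let $n\to\infty$, and then $R\to\infty$. ∎

## Appendix E: proof of Theorem 7

Put $\rho=\sqrt{1-h^2}$. The proposal has $\gamma=2/(1+\rho)$, with
$$g=-\rho hx,\qquad\nabla H(z)=g-h^2z,\qquad S(z)=\tfrac12\rho^2|z|^2+g\cdot z.$$
Let $q(x)=(|x|^2-n)/\sqrt{2n}$, and consider a full race from a state with $q$ bounded. The gaps between the $|z_i|^2$ are of order $\sqrt n$, whereas $|g|=o(\sqrt n)$. So with probability tending to one, the winner $Z$ is the longest of the $z_i$.

It follows that $J$ is asymptotically uniform. By uniform integrability and rotational symmetry,
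$$\mathbb E|Z|^2-n\sim a_m\sqrt{2n},\qquad\mathbb E(x\cdot Z)^2\sim n .$$
Let $\kappa=\mathbb E\Psi-1$. Since $|\Psi-\psi|\le m$ is bounded, (3) and (2) give
$$\mathbb E|Z|^2-n=\rho^2n\kappa+o(\sqrt n),\qquad x\cdot\mathbb EZ=-\rho h\kappa|x|^2+O(h^2\sqrt n).$$

Over one cycle, $q$ changes by
$$-h^2q+\frac{2\rho h\,x\cdot Z+h^2(|Z|^2-n)}{\sqrt{2n}} .$$
This has mean $-h^2(q+a_m+o(1))$, second moment $(2+o(1))h^2$, and fourth moment $O(h^4)$, uniformly for bounded $q$. Let each cycle take time $h^2$. By Lemma 10 and the diffusion approximation theorem [5, Section 7.4], $q$ converges to the solution of
$$dq=-(q+a_m)\,du+\sqrt2\,dB,\qquad q_0\sim N(0,1).$$
Its law at time $u$ is $N(-a_m(1-e^{-u}),1)$.

The largest change of $q$ within a cycle also has fourth moment $O(h^4)$, so these changes are uniformly negligible over $O(h^{-2})$ cycles. The cycle lengths $m+J-1$ are bounded, with conditional means tending to $(3m-1)/2$. By the martingale law of large numbers, $h^2$ times the number of cycles completed by time $t$ tends to $u$ in probability. The theorem follows. ∎
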